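# The Capacity Cost of Energy Quanta in an Energy Harvesting AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter that spends energy in multiples of a quantum $q$ can send only the symbols $\pm\sqrt{jq}$. We determine, up to constant factors, how much AWGN capacity this costs. Fix the mean $P$ of the i.i.d. harvests and the noise variance $\sigma^2$. With an infinite buffer that the receiver does not observe, the loss as $q\to0$ has order $q^{-1/2}e^{-\kappa/q}$, where $\kappa=2\pi^2P\,\omega\tanh\omega$ and $\cosh\omega=1+\sigma^2/P$. The lower bound holds for every buffer size and uses only the absence of symbol energies in $(0,q)$. Achievability rests on a moment theorem: this alphabet can match $2\pi^2P/q+O(1)$ moments of $\mathcal N(0,P)$, and no more. For bounded harvests known at the receiver, we also show that the least loss attainable with $K+1$ buffer states has order $(\log K/K)^2$.

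## I. Introduction

Energy harvesting channels are often made tractable by counting energy in quanta, which turns the buffer into a finite state chain. Deekshith, Sharma and Rajesh [1] study the AWGN channel both with and without this step. For continuous energy, they prove that truncated Gaussian signalling approaches the Gaussian capacity as the buffer grows. For quantized energy that scheme is unavailable, and they compare their single letter rate with the Gaussian capacity numerically. This leaves open how close the quantized model can come.

The infinite buffer capacity for continuous energy was found in [2], [3]. For a finite buffer, [4] gives the capacity within a constant gap, [5] treats constant harvests, and [6] gives bounds for a fixed discrete alphabet. These works do not quantify the loss caused by the quantum.

The closest results concern discrete inputs under an average power constraint. Wu and Verdú [7] use Gauss–Hermite constellations to obtain a loss exponentially small in the number of points. Ma, Wu and Yang [8] prove exponential lower bounds. In both works the points are finite in number and freely placed, whereas our alphabet is infinite and prescribed. Ling and Belfiore [9] analyse discrete Gaussian inputs on a lattice. Applied to the sublattice $\sqrt q\,\mathbb Z$ of our alphabet, their method gives an exponentially small loss. We know of no earlier converse for this alphabet.

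In this paper we find the exact exponent of the loss and the order of its prefactor. The exponent is strictly larger than that of the discrete Gaussian at every SNR. We then determine the best possible rate of convergence in the number of buffer states.

Several tools are borrowed. Hermite expansion of the output divergence is used in [7]. Rescaled and reweighted Gauss–Hermite rules appear in work on Gaussian kernel quadrature [10]. The polynomial in our converse is of the classical Chebyshev–Markov–Stieltjes type [11]. The main new step is a positive quadrature rule on the prescribed alphabet whose degree is within a constant of the best possible. General criteria for the moment problem on the nonnegative integers are given in [12], but they are explicit only up to five moments, and we need a growing number.

Section II fixes the model. Section III states the main result, and Section IV describes the input that attains it. Section V treats finitely many buffer states, and Section VI concludes. The proofs are in the appendices.

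## II. Model and Notation

The channel is $W_k=X_k+N_k$ with i.i.d. noise $N_k\sim\mathcal N(0,\sigma^2)$ and no feedback. The harvests $Y_k$ are i.i.d. with mean $P>0$ and are known causally at the transmitter. With $\hat E_k=E_k+Y_k$, the input and the buffer satisfy
$$X_k^2\le \hat E_k,\qquad E_{k+1}=\min\{\Gamma,\hat E_k-X_k^2\}.\tag{1}$$
As in [1, Sec. IV-A], $X_k^2$, $Y_k$ and $\Gamma$ (if finite) are integer multiples of a quantum $q$.

Let $C(\Gamma,q)$ be the capacity when the receiver sees only the outputs. Let $C_Y(\Gamma,q)\ge C(\Gamma,q)$ be the capacity when it also knows the harvests. In both cases the buffer starts empty. For finite $\Gamma$, the single letter rate of [1] is
$$R(\Gamma,q)=\sup I(X;W\mid\hat E).\tag{2}$$
The supremum is over Markov policies, which draw $X_k$ from a law depending only on $\hat E_k$, and over their stationary distributions.

In [1], (2) is associated with a receiver that sees $\hat E_k$. Such a receiver also learns about the message from the buffer increments (see [13]). We do not study that receiver, and use (2) only as a rate expression.

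Put $S=P+\sigma^2$, $Q=\mathcal N(0,S)$ and $C_G=\frac12\log(S/\sigma^2)$, with natural logarithms. Every input of finite power satisfies
$$C_G-I(X;W)=D(P_W\|Q)+\frac{P-\mathbb EX^2}{2S}.\tag{3}$$

We write $\phi_a$ for the $\mathcal N(0,a)$ density and $Z$ for a standard normal variable. The orthonormal Hermite functions are $\psi_n(u)=(2^nn!\sqrt\pi)^{-1/2}H_n(u)e^{-u^2/2}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $P$ and $\sigma^2$. In Theorem 3 they may also depend on a bound $Y_{\max}$ on the harvests.

## III. Capacity with Quantized Energy

Define
$$\omega=\operatorname{arccosh}\Big(1+\frac{\sigma^2}{P}\Big),\qquad \kappa=2\pi^2P\,\omega\tanh\omega,\qquad \delta(q)=q^{-1/2}e^{-\kappa/q}.$$

**Theorem 1.** There is $q_0=q_0(P,\sigma^2)>0$ such that the following hold for $q\le q_0$.

(a) Every input with $\Pr(0<X^2<q)=0$ has $D(P_W\|Q)\gtrsim\delta(q)$.

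(b) Some finitely valued input with $X^2\in q\mathbb Z$, $\mathbb EX^2=P$ and $X^2\lesssim1/q$ has
$$D(P_W\|Q)\le\chi^2(P_W\|Q)\lesssim\delta(q).$$

(c) For every $\Gamma\le\infty$ we have $C_G-C_Y(\Gamma,q)\gtrsim\delta(q)$. Moreover,
$$C_G-C(\infty,q)\asymp q^{-1/2}e^{-\kappa/q}.$$

*Proof.* Given in Appendix A. ∎

**Remarks:** By (c), the convergence to $C_G$ in [1, Theorem 2] fails in the quantized model, whatever policy is used. By (a) and (b), only the first quantum matters. Under an average power constraint, forbidding just the energies in $(0,q)$ already causes a constant fraction of the loss from full quantization.

## IV. Achievable Rate via Moment Matching

The input in Theorem 1(b) is built from the following result.

**Theorem 2.** The following hold for all sufficiently small $\eta>0$.

(a) There are an integer $n_0>2\pi^2/\eta^2-7$ and a symmetric, finitely valued $U$ with $U^2\in\eta^2\mathbb Z$ and $|U|\lesssim1/\eta$ such that
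$$\mathbb EU^n=\mathbb EZ^n\quad(n<n_0),\qquad \mathbb E\big[e^{U^2/2}|\psi_n(U)|\big]\lesssim\eta^{-1/2}\quad(n\ge n_0).$$

(b) No $U$ with $\Pr(0<|U|<\eta)=0$ has $\mathbb EU^n=\mathbb EZ^n$ for all $n\le2\pi^2/\eta^2+3$.

*Proof.* Given in Appendix B. ∎

The construction replaces each squared Gauss–Hermite node by two admissible energies. Near the origin the alphabet is as coarse as the nodes themselves. The weights stay positive there because the first nodes are almost equally spaced, so their squares lie just above the admissible values $j^2\eta^2$.

To signal, put $\ell=\sqrt{P\tanh\omega}$ and $\eta=\sqrt q/\ell$, and take
$$\Pr(X=\ell u)\ \propto\ e^{(1-\tanh\omega)u^2/2}\Pr(U=u).\tag{4}$$
An exponentially small correction then makes the power exactly $P$.

### Example: Comparison with the Discrete Gaussian

Give the points $j\sqrt q$ weights proportional to $\phi_P(j\sqrt q)$, as in [9], and put $\kappa_0=4\pi^2P\sigma^2/S$. By Poisson summation, the output density divided by $\phi_S$ is
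$$1+2e^{-\kappa_0/(2q)}\Big[\cos\frac{2\pi Pw}{S\sqrt q}+o(1)\Big],$$
uniformly in $w$. Its divergence from $Q$ therefore has order $e^{-\kappa_0/q}$. The ratio of the exponents is
$$\frac{\kappa}{\kappa_0}=\frac{\omega/2}{\tanh(\omega/2)}>1,$$
which tends to infinity at low SNR. For $\sigma^2=1$ the values are as follows.

| $P$ | discrete Gaussian, $\kappa_0$ | optimal, $\kappa$ |
|---|---|---|
| 0.1 | 3.59 | 6.07 |
| 1 | 19.74 | 22.51 |
| 10 | 35.89 | 36.48 |

## V. Capacity with a Finite State Space

If the buffer has $K+1$ states, then $\Gamma=Kq$. A smaller quantum now improves the alphabet but shrinks the buffer. In the next theorem the harvest law may vary with $q$, subject to having mean $P$ and being bounded by a fixed $Y_{\max}>P$.

**Theorem 3.** Let $\mathcal L(\Gamma,q)$ denote either $C_G-R(\Gamma,q)$ or $C_G-C_Y(\Gamma,q)$. Uniformly over all sufficiently small $q$ and all sufficiently large finite $\Gamma$,
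$$\mathcal L(\Gamma,q)\asymp\Gamma^{-2}+q^{-1/2}e^{-\kappa/q}.$$
As $K\to\infty$,
$$\inf_q\mathcal L(Kq,q)\asymp\Big(\frac{\log K}{K}\Big)^2,$$
and $q=\kappa/(3\log K)$ attains this order. The lower bounds also hold for $C_G-C(\Gamma,q)$.

*Proof.* Given in Appendix C. ∎

Inverse square laws for buffers, and the drift arguments behind them, are familiar from power control [14], [15]. We prove the version needed here for completeness. The new feature is the factor $\log^2K$, which is forced by Theorem 1(a).

## VI. Conclusions

With an infinite buffer, small energy quanta cost order $q^{-1/2}e^{-\kappa/q}$ in capacity, and no buffer size avoids this loss. For bounded harvests, the finite state rate of [1] needs order $\varepsilon^{-1/2}\log(1/\varepsilon)$ states to come within $\varepsilon$ of the Gaussian capacity, and that many suffice. We have not determined the leading constants. The upper bounds of Theorem 3 are not claimed for a receiver without knowledge of the harvests.

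## Appendix A: Proof of Theorem 1

### Preliminaries

We use the classical bound [16, Sec. 1.5]
$$|\psi_n(u)|\lesssim\big((2n+1)^{1/3}+|2n+1-u^2|\big)^{-1/4}\le1\tag{5}$$
and Mehler's formula, valid for complex $|z|<1$:
$$\sum_nz^n\psi_n(u)\psi_n(v)=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{(1+z^2)(u^2+v^2)-4zuv}{2(1-z^2)}\Big).\tag{6}$$

*Diagonalizing the channel.* Take $\ell$ and $\eta$ as in Section IV. Put
$$\lambda=e^{-\omega},\qquad \tau=\tanh(\omega/2)=\frac{1-\lambda}{1+\lambda},\qquad \ell_1=\sqrt{2\tau S},$$
and write $x=\ell u$, $w=\ell_1v$. From $\cosh\omega=S/P$ we get
$$\frac{\ell^2S}{P\sigma^2}=\ell_1^2\Big(\frac1{\sigma^2}-\frac1{2S}\Big)=\frac1\tau,\qquad\frac{\ell\ell_1}{\sigma^2}=\frac1{\sinh(\omega/2)}.$$
Comparing exponents with (6) at $z=\sqrt\lambda$ gives, for a constant $c_*>0$,
$$\frac{\phi_P(x)\phi_{\sigma^2}(w-x)}{\sqrt{\phi_S(w)}}=c_*\sum_n\lambda^{n/2}\psi_n(u)\psi_n(v).\tag{7}$$

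We also need
$$\lambda^n\psi_n(v)^2e^{\tau v^2}\lesssim(n+1)^{-1/2}.\tag{8}$$
If $\tau v^2\le n\omega/2$, this follows from (5). Otherwise set $u=v$ in (6) and apply Cauchy's coefficient formula on $z=\lambda e^{i\theta}$, $|\theta|\le\pi$. On this circle
$$\operatorname{Re}\frac{1-z}{1+z}=\frac{1-\lambda^2}{|1+z|^2}\ge\tau+c\theta^2$$
for some $c>0$. The left side of (8) is thus $\lesssim\int_{-\pi}^\pi e^{-c\theta^2v^2}d\theta\lesssim(1+|v|)^{-1}$, which suffices.

*Gauss–Hermite nodes.* Let $m=2d+1$ be large and $M=m+\frac12$. Let $p_m=He_m/\sqrt{m!}$ be the orthonormal polynomial of degree $m$ for $\mathcal N(0,1)$, with nonnegative zeros $0=x_0<\dots<x_d$. For polynomials $f$ of degree less than $2m$, the Gauss rule [11] is
$$\mathbb Ef(Z)=w_0f(0)+\sum_{j=1}^dw_j\big(f(x_j)+f(-x_j)\big),\qquad w_j=p_m'(x_j)^{-2}.\tag{9}$$

The function $y=p_me^{-u^2/4}$ solves $y''+\Omega y=0$ with $\Omega(u)=M-u^2/4$, and $x_d<2\sqrt M$. Sturm comparison gives
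$$x_{j+1}-x_j\ge\frac{\pi}{\sqrt{\Omega(x_j)}}\ge\frac\pi{\sqrt M}\qquad(0\le j<d).\tag{10}$$
Comparison in the other direction on $[0,2\pi j/\sqrt M]$ gives
$$\frac{\pi^2j^2}{M}\le x_j^2\le\frac{\pi^2j^2}{M-\pi^2j^2/M}\qquad(j\le\sqrt M).\tag{11}$$

### Converse: part (a)

Choose odd $m$ with $\pi^2/\eta^2+1\le M<\pi^2/\eta^2+3$. Then $m^{1/2}\lambda^{2m}\asymp\delta(q)$. By (11), $x_1^2\le\eta^2(1-\frac1{2M})$ for small $q$.

The polynomial
$$f(u)=\frac{p_m(u)^2(u^2-\eta^2)}{(u^2-x_1^2)^2}$$
has degree $2m-2$, vanishes at $0$, and is nonnegative for $|u|\ge\eta$. Only the nodes $\pm x_1$ contribute to (9), so
$$\mathbb Ef(Z)=\frac{x_1^2-\eta^2}{2x_1^2}\le-\frac1{4M}.\tag{12}$$
We will turn $f$ into a test on the channel output.

*Hermite coefficients.* Write $F=fe^{-u^2/2}=\sum_{n\le2m}F_n\psi_n$, and let
$$G=p_m^2e^{-u^2/2}=\sqrt\pi\,\psi_m(u/\sqrt2)^2.$$
Put $c_j=\binom{2j}j4^{-j}\asymp(j+1)^{-1/2}$, so that $\psi_{2j}(0)=(-1)^j\pi^{-1/4}\sqrt{c_j}$. Apply (6) once on the diagonal, and once with $v=0$ and parameter $i\sqrt z$. This shows that the generating function of $G$ over all $m\ge0$ is
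$$\pi^{1/4}(1-z)^{-1/2}\sum_jz^j\sqrt{c_j}\,\psi_{2j}(u).$$
Hence $G=\pi^{1/4}\sum_{j\le m}c_{m-j}\sqrt{c_j}\,\psi_{2j}$.

Let $r=\lambda^{-1/4}>1$. For a finite sum $B=\sum b_n\psi_n$, define
$$\|B\|_i=\sum_n|b_n|r^n(n+1)^{i/2}.$$
The expansion of $G$ gives $\|G\|_0\lesssim m^{-1/4}r^{2m}$.

Now use $u\psi_n=\sqrt{(n+1)/2}\,\psi_{n+1}+\sqrt{n/2}\,\psi_{n-1}$, and let $0\le i\le3$. The raising part of $uB$ has $\|\cdot\|_i$ norm between $(r/\sqrt2)\|B\|_{i+1}$ and a constant times $\|B\|_{i+1}$. The lowering part has norm at most $\|B\|_{i+1}/(r\sqrt2)$. By the triangle inequality,
$$\|(u-a)B\|_i\asymp\|B\|_{i+1}\qquad\text{whenever }|a|\le\frac{r-1/r}{2\sqrt2}.$$
For small $q$ this applies to $a=\pm x_1$ and $a=\pm\eta$. With $B=G/(u^2-x_1^2)^2$, repeated use gives $\|F\|_2\asymp\|B\|_4\asymp\|G\|_0$. Therefore
$$|F_n|\lesssim\frac{m^{-1/4}\lambda^{-(2m-n)/4}}{n+1}.\tag{13}$$

*The output test.* Define
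$$g(w)=\phi_S(w)^{-1/2}\sum_nF_n\lambda^{-n/2}\psi_n(v).$$
By (7), $\mathbb E\,g(x+N)=c_*\ell_1F(u)/\phi_P(x)$. Thus $\mathbb Eg(W)\ge0$ for every input in (a). On the other hand, averaging over $x\sim\mathcal N(0,P)$ and using (12) gives $-\mathbb E_Qg\gtrsim1/m$.

Since $\phi_S(w)^{-1/2}$ is a constant times $e^{\tau v^2/2}$, (8) and (13) give
$$\mathbb E_Qg^2=\ell_1\sum_nF_n^2\lambda^{-n}\lesssim m^{-5/2}\lambda^{-2m},$$
$$\sup|g|\lesssim\sum_n|F_n|\lambda^{-n}(n+1)^{-1/4}\lesssim m^{-3/2}\lambda^{-2m}.$$
Take $\theta=c\,m^{3/2}\lambda^{2m}$ with $c>0$ a sufficiently small constant, so that $|\theta g|\le1$. The Donsker–Varadhan inequality and $e^t\le1+t+t^2$ for $|t|\le1$ yield
$$D(P_W\|Q)\ge\theta\,\mathbb Eg(W)-\log\mathbb E_Qe^{\theta g}\ge-\theta\,\mathbb E_Qg-\theta^2\,\mathbb E_Qg^2\gtrsim m^{1/2}\lambda^{2m}.$$
This proves (a).

### Achievability: part (b)

Take $U$ from Theorem 2(a), and let $\nu=\sqrt{2\pi}\,e^{u^2/2}P_U$. Put $e_n=\int\psi_n\,d\nu-\int\psi_n\,du$. Moment matching gives $e_n=0$ for $n<n_0$. For $n\ge n_0$ we have $|e_n|\lesssim\eta^{-1/2}$, because $|\int\psi_n\,du|=\sqrt{2\pi}\,|\psi_n(0)|\lesssim1$.

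Let $\mu$ place mass $\ell\phi_P(\ell u)\nu(\{u\})$ at $\ell u$. This is (4) before normalization. Write $f_\mu=\mu*\phi_{\sigma^2}$ and $\|f\|_Q^2=\int f^2/\phi_S$. Replacing $\nu$ by Lebesgue measure would give the output $\phi_S$. Integrating (7) against both measures therefore gives
$$\zeta^2:=\|f_\mu-\phi_S\|_Q^2=c_*^2\ell^2\ell_1\sum_n\lambda^ne_n^2\lesssim\eta^{-1}\lambda^{n_0}\lesssim\delta(q).$$

By Cauchy–Schwarz, applied to the integrals of $1$ and $w^2$ against $f_\mu-\phi_S$, the measure $\mu$ has mass $1+O(\zeta)$ and second moment $P+O(\zeta)$.

Let $\mu^-$ be the point mass at $0$, and $\mu^+$ a point mass at an admissible symbol with energy in $[2P,2P+q]$. Their outputs have bounded $\|\cdot\|_Q$ norms. Normalize $\mu$, and then mix in $\mu^-$ or $\mu^+$ with weight $O(\zeta)$ to make the power exactly $P$. These steps move $f_\mu$ by $O(\zeta)$ in norm, so the resulting input has $\chi^2(P_W\|Q)\lesssim\delta(q)$.

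### Capacity: part (c)

For an input process obeying (1), let $J_n=\frac1nh(W^n|Y^n)-h(N_1)$. By Fano's inequality, every rate achievable with harvests known at the receiver is at most $\limsup J_n$.

Split the slots into consecutive blocks $\mathcal B$. Let $O_{\mathcal B}$ be the energy that overflows during $\mathcal B$, and put
$$D_{\mathcal B}=D\big(P_{W_{\mathcal B}Y_{\mathcal B}}\,\|\,Q^{|\mathcal B|}\times P_{Y_{\mathcal B}}\big).$$
We have $h(W^n|Y^n)\le\sum_{\mathcal B}h(W_{\mathcal B}|Y_{\mathcal B})$ and $\sum_k(Y_k-X_k^2)\ge\sum_{\mathcal B}O_{\mathcal B}-E_1$. The block form of (3) then gives
$$n(C_G-J_n)\ge\sum_{\mathcal B}\Big(D_{\mathcal B}+\frac{\mathbb EO_{\mathcal B}}{2S}\Big)-\frac{\mathbb EE_1}{2S}.\tag{14}$$
For blocks of length one, $D_{\mathcal B}\gtrsim\delta(q)$ by (a) and data processing. This proves the lower bound.

For $\Gamma=\infty$ we use save-and-transmit [2]. Mix an arbitrarily small mass at $0$ into the input of (b), so that $\mathbb EX^2<P$. Stay silent for $\lceil\sqrt n\rceil$ slots, and then send a length $n$ word from an i.i.d. random codebook. If energy runs short, send zeros and count an error.

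The walk $\sum(Y_k-X_k^2)$ has positive drift, so its infimum is finite almost surely. The saved energy tends to infinity, so the probability of a shortage vanishes. Thus $I(X;W)$ is achievable. Letting the added mass tend to zero and using (3) completes the proof. ∎

## Appendix B: Proof of Theorem 2

Part (b) follows from (12), because $f$ has degree less than $2\pi^2/\eta^2+3$ and $f(U)\ge0$. We prove (a), using only the preliminaries of Appendix A. All $o(1)$ terms are uniform in the indices as $\eta\to0$.

### Choice of nodes

Choose $m=2d+1$ with $\pi^2/\eta^2-3<M\le\pi^2/\eta^2-1$. Put
$$n_0=2m,\qquad\epsilon=\frac{\pi^2}{M\eta^2}-1\asymp\frac1M,\qquad J=\lfloor M^{2/5}\rfloor,\qquad t_j=\frac{x_j^2}{\eta^2}.$$
This choice of $J$ ensures both $\epsilon J^2=o(1)$ and $J^{-3}\log J=o(\epsilon)$. Unless stated otherwise, indices run over $1,\dots,d$.

By (10), $t_j\ge j^2$ and $|t_i-t_j|\ge|i^2-j^2|$. Hence, for each $j$,
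$$\sum_{i\ne j}\frac1{|t_i-t_j|}\lesssim1,\qquad\sum_{i\ne j,\ \max(i,j)>J}\frac1{|t_i-t_j|}\lesssim\frac{\log J}J.\tag{15}$$
For $j\le J$, (11) gives
$$\theta_j:=t_j-j^2=\epsilon j^2(1+o(1)),$$
so $\theta_j$ is positive and $o(1)$.

Choose integers $a_j<t_j<b_j$ by
$$(a_j,b_j)=\begin{cases}(j^2,\ j^2+1),&j\le J,\\(\lfloor t_j\rfloor-1,\ \lceil t_j\rceil+1),&j>J.\end{cases}$$
The intervals $[a_j,b_j]$ are disjoint. Define
$$A(t)=\prod_j(t-a_j)(t-b_j),\qquad B(t)=\prod_j(t-t_j),\qquad\rho_j(s)=\prod_{l\ne j}\frac{(s-a_l)(s-b_l)}{(t_j-t_l)^2}.$$
For $s\in[a_j,b_j]$, each ratio $(s-a_l)/(t_j-t_l)$ or $(s-b_l)/(t_j-t_l)$ is at least $1/2$ and equals $1+O(1/|t_j-t_l|)$. By (15), $\rho_j(s)\asymp1$. In particular,
$$-A'(a_j)\asymp A'(b_j)\asymp B'(t_j)^2.\tag{16}$$

### The weights

Let $T=Z^2/\eta^2$. Give each of the $2d+1$ nodes $s\in\{0,a_1,b_1,\dots,a_d,b_d\}$ the weight $\pi_s=\mathbb EL_s(T)$, where $L_s$ is its Lagrange basis polynomial. These weights reproduce the moments of $T$ up to order $2d$, and so they sum to one. We must show that they are positive.

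With $\Lambda=m!\,\eta^{-4d}$, the identity $He_m(u)=\eta^{2d}uB(u^2/\eta^2)$ gives
$$w_0=\frac\Lambda{B(0)^2},\qquad w_j=\frac\Lambda{4t_j^2B'(t_j)^2}.$$
Put
$$\gamma_i=\frac{(t_i-a_i)(b_i-t_i)\rho_i(t_i)}{t_i}>0,\qquad H(s)=\sum_i\frac{\gamma_i}{t_i-s}.$$
Since $A(t_i)=-t_i\gamma_iB'(t_i)^2$, evaluating $\mathbb EL_s(T)$ by (9) yields
$$\pi_0=w_0\Big(1-\frac{B(0)^2}{2A(0)}H(0)\Big),\qquad\pi_s=-\frac{\Lambda H(s)}{2sA'(s)}\quad(s\ne0).\tag{17}$$

We have $\gamma_i\asymp\epsilon$ for $i\le J$ and $\gamma_i\asymp1/t_i$ for $i>J$. Therefore
$$0<H(0)\le\sum_i\gamma_i\lesssim\epsilon J+1/J=o(1).$$
Also $B(0)^2/A(0)=\prod_l(1+O(l^{-2}))\lesssim1$. Hence $\pi_0=w_0(1-o(1))>0$. By (16) and (17), it remains to show that $H(a_j)>0>H(b_j)$.

*All $a_j$, and $b_j$ for $j>J$.* At these nodes the term $i=j$ of $H(s)$ has the required sign and has size $\asymp1/t_j$. For $i\ne j$ we have $|t_i-s|\ge|t_i-t_j|/2$ and $t_j\le|t_i-t_j|+t_i$. Thus, by (15),
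$$t_j\sum_{i\ne j}\frac{\gamma_i}{|t_i-s|}\lesssim\sum_i\gamma_i+\sum_{i\ne j}\frac{t_i\gamma_i}{|t_i-t_j|}\lesssim o(1)+\epsilon J^2+\frac{\log J}J=o(1).$$
So the term $i=j$ dominates.

*The nodes $b_j$ for $j\le J$.* Here other terms can be comparable to the term $i=j$, and we use an exact identity. For $i\le J$ let
$$\beta_i=\prod_{l\le J,\ l\ne i}\Big(1-\frac1{t_i-t_l}\Big)\asymp1.$$
For $l\le J$, the $l$th factor of $\rho_i(t_i)$ equals
$$\Big(1-\frac1{t_i-t_l}\Big)\Big(1+\frac{\theta_l}{t_i-t_l}\Big)\Big(1+\frac{\theta_l}{t_i-t_l-1}\Big).$$
By (15), the factors with $l>J$ have product $1+o(1)$. Since $\theta_l=o(1)$, it follows that $\rho_i(t_i)=\beta_i(1+o(1))$, and so $\gamma_i=\epsilon\beta_i(1+o(1))$.

Partial fractions give
$$\prod_{l\le J}\frac{z-t_l-1}{z-t_l}=1-\sum_{i\le J}\frac{\beta_i}{z-t_i}.$$
The left side vanishes at $z=t_j+1$, so
$$\sum_{i\le J}\frac{\beta_i}{t_j+1-t_i}=1.$$
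The absolute values of these terms have bounded sum, by (15). Moreover, $b_j-t_i=(t_j+1-t_i)(1+o(1))$, because $|t_j+1-t_i|\ge1$ and $\theta_j=o(1)$. The terms $i\le J$ of $H(b_j)$ therefore sum to $-\epsilon(1+o(1))$.

The terms $i>J$ contribute $O(J^{-3}\log J)=o(\epsilon)$. Hence
$$H(b_j)=-\epsilon(1+o(1))<0.$$

All the weights are now known to be positive. In both cases $|H(s)|\lesssim1/t_j$, so (16) and (17) also give
$$\pi_{a_j}+\pi_{b_j}\lesssim w_j.\tag{18}$$
Let $|U|=\eta\sqrt s$ with probability $\pi_s$, and give $U$ an independent uniform sign. Then $U$ has the Gaussian moments of all orders below $2m$, and $U^2\le4M+2\eta^2\lesssim\eta^{-2}$.

### The bound for $n\ge n_0$

The function $y^2+y'^2/\Omega$ has derivative $-\Omega'y'^2/\Omega^2\ge0$ on $[0,2\sqrt M)$. Also $y'(0)^2=mc_d\asymp\sqrt M$. Hence, for $0\le j\le d$,
$$w_je^{x_j^2/2}=y'(x_j)^{-2}\lesssim\frac{\sqrt M}{\Omega(x_j)}.$$
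The values of $U$ attached to $x_j$ satisfy $|U^2-x_j^2|\le2\eta^2$. For $n\ge2m$ they have $2n+1-U^2\ge4\Omega(x_j)-2$, so (5) gives $|\psi_n(U)|\lesssim\Omega(x_j)^{-1/4}$.

Set $x_{d+1}=2\sqrt M$. Beyond this point $yy'$ increases to $0$, so the last extremum of $y$ lies in $(x_d,x_{d+1})$. Sturm comparison puts it at least $\pi/(2\sqrt{\Omega(x_d)})$ from $x_d$. Together with (10), this shows that $\Omega(x_j)^{-1/2}\lesssim x_{j+1}-x_j$ for $0\le j\le d$.

Using (18) and the monotonicity of $\Omega$, we conclude that
$$\mathbb E\big[e^{U^2/2}|\psi_n(U)|\big]\lesssim\sqrt M\sum_{j=0}^d\Omega(x_j)^{-5/4}\lesssim\sqrt M\int_0^{2\sqrt M}\Omega(u)^{-3/4}\,du\asymp M^{1/4}\asymp\eta^{-1/2}.\qquad∎$$

## Appendix C: Proof of Theorem 3

Under a Markov policy, $h(W_k|W^{k-1},Y^n)\ge h(W_k|W^{k-1},Y^n,\hat E_k)=h(W_k|\hat E_k)$. Hence
$$nJ_n\ge\sum_{k\le n}I(X_k;W_k|\hat E_k).\tag{19}$$

### Converse

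By (19) and Fano's inequality, it suffices to bound $\limsup J_n$. Theorem 1(a) and (14) give $\mathcal L\gtrsim\delta(\min\{q,q_0\})$.

Next take blocks of length $L=\lceil K_1(\Gamma+1)^2\rceil$, where $K_1$ is a large constant. We show that each full block contributes at least a positive constant to (14). This is clear if $\mathbb EO_{\mathcal B}\ge1$, so assume otherwise.

Write $T=\sum_{\mathcal B}(W_k^2-Y_k-\sigma^2)=T_1+T_2$, where
$$T_1=\sum_{\mathcal B}(2X_kN_k+N_k^2-\sigma^2),\qquad T_2=\sum_{\mathcal B}(X_k^2-Y_k).$$
By (1), $\mathbb E|T_2|\le\Gamma+1$ and $\mathbb ET_1^2\le2L(S^2-P^2)+4\sigma^2\Gamma$. For $\xi>0$ it follows that
$$\mathbb E\cos\frac{\xi T}{\sqrt L}\ge1-\xi^2(S^2-P^2)-\frac{2\xi^2\sigma^2\Gamma}L-\frac{\xi(\Gamma+1)}{\sqrt L}.$$
Under $Q^L\times P_{Y_{\mathcal B}}$, the same expectation is at most $(1+4\xi^2S^2/L)^{-L/4}$, which tends to $e^{-\xi^2S^2}$.

Fix $\xi$ so small that $1-\xi^2(S^2-P^2)>e^{-\xi^2S^2}$, and then take $K_1$ large. The two expectations differ by at least a positive constant, so Pinsker's inequality gives $D_{\mathcal B}\gtrsim1$. Thus, for every $q$ and every finite $\Gamma$,
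$$\mathcal L(\Gamma,q)\gtrsim(\Gamma+1)^{-2}+\delta(\min\{q,q_0\}).\tag{20}$$

### Achievability

Let $q'$ be the least multiple of $q$ that is at least $\Gamma^{-1/2}$. Either $q'=q$ or $q'<2\Gamma^{-1/2}$, so $\delta(q')\lesssim\delta(q)+\Gamma^{-2}$.

Take the input of Theorem 1(b) for $q'$ and mix it with $\mu^\pm$ from Appendix A. For each $|\beta|\le P$ this gives a law $\mu_\beta$ of power $P+\beta$ whose output satisfies
$$\chi^2(P_W\|Q)\lesssim\delta(q')+\beta^2.\tag{21}$$
By (21) and Cauchy–Schwarz, these laws have uniformly bounded fourth moments. Choose $b\asymp\sqrt\Gamma$ to bound both $Y_{\max}$ and all their symbol energies.

For a state $e=\hat E\in[0,\Gamma+b]$, put
$$x=\frac1{e+10b},\qquad y=\frac1{\Gamma+11b-e},\qquad\beta(e)=\alpha(y-x),\qquad V(e)=x^2+y^2.$$
The constant $\alpha$ is fixed below, and $|\beta(e)|\le P$ for large $\Gamma$. The policy sends $0$ if $e<b$ and draws from $\mu_{\beta(e)}$ otherwise.

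We have $V'=2(y^3-x^3)$ and $V''=6(x^4+y^4)$. Overflow can only lower the next value of $V$, since $V$ increases beyond $\Gamma$. Ignoring overflow, a step has size at most $b$, and $V''$ changes by less than a factor of two along it. The mean step is $-\beta(e)$ if $e\ge b$. If $e<b$, the mean step is $P\ge-\beta(e)$, and $V'(e)<0$. Taylor's theorem therefore gives
$$\mathbb E\big[V(\hat E_{k+1})-V(e)\mid\hat E_k=e\big]\le-\beta V'+K_2V'',$$
with $K_2$ independent of $\alpha$.

If one of $x,y$ is at least twice the other, then $(x-y)(x^3-y^3)\ge(x^4+y^4)/3$. Otherwise both are at most $4/\Gamma$. Hence
$$\beta V'\ge\frac\alpha9V''-O(\alpha\Gamma^{-4}).$$
Take $\alpha=9(K_2+1)$. Every stationary distribution of this finite chain then has $\mathbb EV''\lesssim\Gamma^{-4}$.

Since $\beta^2\lesssim\sqrt{V''}$, and $V''\gtrsim b^{-4}$ outside $[b,\Gamma]$, we obtain
$$\mathbb E\beta^2\lesssim\Gamma^{-2},\qquad\Pr(\hat E\notin[b,\Gamma])\lesssim b^4\Gamma^{-4}\lesssim\Gamma^{-2}.$$
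In stationarity, $P-\mathbb EX^2$ is the mean overflow, which is at most $Y_{\max}\Pr(\hat E>\Gamma)$. Applying (3) conditionally on $\hat E$ and using (21) gives
$$C_G-I(X;W|\hat E)\lesssim\delta(q)+\Gamma^{-2}.$$
This proves the bound for $R$.

For $C_Y$, run the policy in blocks of $n$ slots on a virtual buffer that restarts empty in each block. The real buffer always holds at least as much energy. Let $\Theta$ be the table of the policy's independent draws, one for each slot and state. The channel from $\Theta$ to $(W^n,Y^n)$ has a finite input alphabet and is memoryless across blocks. Its mutual information is $nJ_n$, so the rate $J_n$ is achievable. The time averages of the state laws converge to a stationary distribution, and (19) gives the same bound for $C_Y$.

### Choice of the quantum

Let $\Gamma=Kq$ with $K$ large. If $q\ge\kappa/\log K$, then (20) gives $\mathcal L\gtrsim1/K\gtrsim(\log K/K)^2$. Otherwise $\Gamma\le\kappa K/\log K$, and (20) again gives $\mathcal L\gtrsim(\log K/K)^2$. For $q=\kappa/(3\log K)$ we have $\delta(q)\asymp K^{-3}\sqrt{\log K}$ and $\Gamma^{-2}\asymp(\log K/K)^2$, so this order is attained. ∎

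## References

[1] Deekshith P K, V. Sharma and R. Rajesh, "AWGN channel capacity of energy harvesting transmitters with a finite energy buffer," arXiv:1307.4505, 2013.

[2] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, 2012.

[3] R. Rajesh, V. Sharma and P. Viswanath, "Capacity of Gaussian channels with energy harvesting and processing cost," *IEEE Trans. Inf. Theory*, 2014.

[4] D. Shaviv, P.-M. Nguyen and A. Özgür, "Capacity of the energy harvesting channel with a finite battery," arXiv:1506.02024.

[5] V. Jog and V. Anantharam, "A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint," arXiv:1504.05182.

[6] W. Mao and B. Hassibi, "Capacity analysis of discrete energy harvesting channels," arXiv:1606.08973.

[7] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Proc. Allerton Conf.*, 2010.

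[8] Y. Ma, Y. Wu and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913.

[9] C. Ling and J.-C. Belfiore, "Achieving AWGN channel capacity with lattice Gaussian coding," *IEEE Trans. Inf. Theory*, 2014.

[10] T. Karvonen, C. J. Oates and M. Girolami, "Integration in reproducing kernel Hilbert spaces of Gaussian kernels," arXiv:2004.12654.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[12] M. Infusino, T. Kuna, J. L. Lebowitz and E. R. Speer, "The truncated moment problem on $\mathbb N_0$," arXiv:1504.02989.

[13] O. Ozel, K. Tutuncuoglu, S. Ulukus and A. Yener, "Capacity of the discrete memoryless energy harvesting channel with side information," *Proc. IEEE ISIT*, 2014.

[14] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[15] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, 2013.

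[16] S. Thangavelu, *Lectures on Hermite and Laguerre Expansions*, Princeton University Press, 1993.
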